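# A Greedy Proof of the ±1 Guarantee for Interval Constrained Coloring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *interval constrained coloring* problem, positions on a line must receive $k$ colors so that given intervals contain prescribed numbers of each color. Althaus, Canzar, Elbassioni, Karrenbauer and Mestre showed how to round any solution of the linear relaxation so that all requirements hold within ±1 and each interval is satisfied exactly with probability at least $\gamma_k=k(k+1-H_{k-1})/(k+1)!$. Their proof uses an integral assignment polytope, dependent rounding, and a $k$-dimensional integral evaluated by inclusion/exclusion.

We give a short, self-contained proof that needs none of these. It puts $k-1$ random dummy positions in front of the fractional solution, skips the first of them, and colors the rest greedily. With uniform real random numbers, as in the original proof, the probability bound improves to $1/(k-1)!$. The bound $\gamma_k$ needs only $O(k\log k)$ random bits.

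## 1 Introduction

Interval constrained coloring originates in the study of protein structure [1]. A hydrogen-deuterium exchange experiment reports how many residues exchange at each rate, but only in total for each of several overlapping fragments of the protein. From these totals one wants to recover a rate for every residue.

In the mathematical model, residues are the positions $[n]$, rates are the colors $[k]$, and fragments form a family $\mathcal I$ of intervals of $[n]$. Each $I\in\mathcal I$ comes with non-negative integers $r(I,c)$, $c\in[k]$, that add up to $|I|$. A coloring *satisfies* $I$ if, for every $c$, exactly $r(I,c)$ positions of $I$ have color $c$. The colorings that satisfy all intervals are the integral points of the polytope $\mathcal P$ defined by

$$\sum_{c\in[k]}x_{i,c}=1\qquad \forall i\in[n],\tag{1}$$

$$\sum_{i\in I}x_{i,c}=r(I,c)\qquad \forall I\in\mathcal I,\ c\in[k],\tag{2}$$

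and $x\ge 0$.

### 1.1 Previous and Related Work

Feasibility can be decided in polynomial time for two colors [1]. It is NP-complete when $k$ is part of the input [2], and even for $k=3$ [6]. Maximizing the weight of the satisfied intervals is studied in [2,7].

Our subject is the main result of Althaus *et al.* [2, Theorem 1], the rounding theorem described in the abstract. (That paper has a journal version [3]; our comparisons refer to [2].) We know of no other approach to its probability bound. The proof in [2] cuts each color into randomly shifted blocks of unit mass. It then matches positions to blocks by the dependent rounding scheme of Gandhi *et al.* [8]. Conditioned on the shifts, a union bound over the best $k-1$ colors estimates the probability that an interval fails. Integrating this estimate requires inclusion/exclusion and a binomial identity for the harmonic numbers $H_j=\sum_{i=1}^j 1/i$.

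A second line of work concerns the *chairman assignment* problem, which asks for a rounding with small error on every prefix. Tijdeman [11] achieved errors below one with an earliest-deadline rule, which was rediscovered by Angel *et al.* [4]. This already implies the ±1 bound, but it gives no probability of satisfying an interval exactly. Our Lemma 1 is a variant of that result. Its proof is the standard argument for earliest-deadline scheduling; see Horn [9] for the scheduling rule, and Liu and Reis [10] for the argument in the chairman setting. Prefix errors are studied modulo one, for constant weights, by Berthé *et al.* [5].

### 1.2 Contributions of This Paper

We take the blocks and random shifts from [2] and the greedy rule from [11]. The new step is to *leave the first position uncolored*. The greedy rule can afford this delay, and the errors of every prefix then add up to $1$ rather than $0$. As a result, when the shifts fall into a simplex of volume $1/(k-1)!$, only one error vector is possible at the two ends of a given interval, and the interval is forced to be satisfied.

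The rounding itself can therefore be deterministic. The proof in Section 2 invokes no theorem on polytopes, matchings or dependent rounding, and its only probability computation is the volume of the standard simplex. It also gives a better bound: $1$ instead of $2/3$ for two colors, and $1/2$ instead of $5/16$ for three. Unlike dependent rounding, our procedure is not designed to preserve the marginals $x_{i,c}$, which the theorem does not ask for.

## 2 A ±1 Guarantee

As in [2], the algorithm may draw uniform real numbers. Remark 1 replaces them by fair coins.

**Theorem 1.** *There is a randomized polynomial-time algorithm that turns any $x\in\mathcal P$ into a 0/1 vector $\hat x$ such that*

- (P1) *each $i\in[n]$ has $\hat x_{i,c}=1$ for exactly one color $c$;*
- (P2) *$\left|\sum_{i\in I}\hat x_{i,c}-r(I,c)\right|\le 1$ for all $I\in\mathcal I$ and $c\in[k]$;*
- (P3) *each $I\in\mathcal I$ is satisfied with probability at least $1/(k-1)!$.*

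This contains Theorem 1 of [2], because

$$\gamma_k=\Big(1-\frac{H_{k-1}}{k+1}\Big)\frac1{(k-1)!}.\tag{3}$$

The plan is to keep the error small on every prefix, which gives (P2), and then to show that the errors at the two ends of an interval cancel with the probability claimed in (P3). The case $k=1$ is trivial, so let $k\ge2$.

Draw $\alpha_1,\dots,\alpha_{k-1}$ independently and uniformly from $[0,1]$. Put $k-1$ dummy positions in front of the instance. The $c$th of them has value $\alpha_c$ for color $c$, value $1-\alpha_c$ for color $k$, and value $0$ for all other colors. Renumber the positions as $1,\dots,n'$, where $n'=n+k-1$, and shift the intervals accordingly. Let

$$S_c(t)=\sum_{i\le t}x_{i,c},\qquad\text{so that}\qquad \sum_{c\in[k]}S_c(t)=t .$$

For $1\le j\le\lceil S_c(n')\rceil$, the $j$th *block* of color $c$ is

$$B^c_j=\big[\min\{t : S_c(t)>j-1\},\ \min\{t : S_c(t)>j\}\big],$$

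where $\min\emptyset=\infty$. Blocks with different labels $(c,j)$ count as different blocks.

> **Greedy rule.** Position $1$ takes no block and stays uncolored. For $t=2,\dots,n'$, position $t$ considers the untaken blocks that start at or before $t$. It takes one that ends earliest, breaking ties arbitrarily, and receives its color.

Exactly $\lceil S_c(t)\rceil$ blocks of color $c$ start at or before $t$. This makes at least $t$ blocks in total, so position $t$ always finds one. There are fewer than $n'+k$ blocks, so the rule runs in polynomial time. Let $\hat x$ be the resulting coloring of the original positions. Since position $1$ is a dummy, (P1) holds.

For $t\in[n']$, let $N_c(t)$ count the positions $i\le t$ that received color $c$, and let $z_c(t)=S_c(t)-N_c(t)$ be the *error*. Exactly $t-1$ of the first $t$ positions are colored, so

$$\sum_{c\in[k]}z_c(t)=1.\tag{4}$$

**Lemma 1.** *For all $t\in[n']$ and $c\in[k]$ we have $-1<z_c(t)\le1$.*

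*Proof.* The lower bound follows from $N_c(t)\le\lceil S_c(t)\rceil$.

For the upper bound, first note that *at most $t-s$ blocks lie inside $[s,t]$*, for any $1\le s\le t\le n'$. Indeed, if $q\ge1$ blocks $B^c_{j+1},\dots,B^c_{j+q}$ of color $c$ lie there, then $S_c(s-1)\le j$ and $S_c(t)>j+q$. Thus color $c$ has mass strictly greater than $q$ in $[s,t]$, while all colors together have mass $t-s+1$.

Next we show that a block $B$ ending at $t<\infty$ is taken by one of the first $t$ positions. Suppose not. Let $s\le t$ be the last position that does not take a block ending at or before $t$. It exists because position $1$ takes nothing. The blocks taken by $s+1,\dots,t$, together with $B$, are $t-s+1$ blocks that end at or before $t$ and are still untaken at step $s$. None of them starts before $s$. This is clear for $s=1$, and for $s>1$ position $s$ would have preferred such a block to the one it took. So $t-s+1$ blocks lie inside $[s,t]$, a contradiction.

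Finally, if $S_c(t)>N_c(t)+1$, then the first $N_c(t)+1$ blocks of color $c$ end at or before $t$. The first $t$ positions therefore take all of them, contrary to the definition of $N_c(t)$. $\square$

Now fix $I=[a+1,b]\in\mathcal I$. The dummies precede $I$, so $a\ge k-1\ge1$. By (2) we have $S_c(b)-S_c(a)=r(I,c)$, and hence

$$\sum_{i\in I}\hat x_{i,c}-r(I,c)=z_c(a)-z_c(b).\tag{5}$$

The left side is an integer, and by Lemma 1 the right side lies strictly between $-2$ and $2$. This proves (P2). The next lemma and (5) give (P3), completing the proof of Theorem 1.

**Lemma 2.** *With probability at least $1/(k-1)!$, we have $z_c(a)=z_c(b)$ for all $c\in[k]$.*

*Proof.* Let $u_c$ be the number in $(0,1]$ congruent to $S_c(a)$ modulo $1$. For $c<k$, the sum $S_c(a)$ is $\alpha_c$ plus a constant, so $u_1,\dots,u_{k-1}$ are independent and uniform. The event

$$u_1+\dots+u_{k-1}<1\tag{6}$$

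therefore has probability $1/(k-1)!$, the volume of the standard simplex.

Assume (6) and let $t\in\{a,b\}$. Since $S_c(b)-S_c(a)$ is an integer, $z_c(t)$ is congruent to $u_c$ modulo $1$. Since $u_c>0$ and $z_c(t)\le 1$, the differences $u_c-z_c(t)$ are non-negative integers. By (4) and (6), their sum is

$$(u_1+\dots+u_{k-1})+(u_k-1)<1 .$$

So they all vanish, and $z_c(a)=u_c=z_c(b)$ for every $c$. $\square$

**Remark 1.** To obtain the bound $\gamma_k$, it suffices to toss $O(k\log k)$ fair coins. Let $M$ be the least power of two with $M\ge k^3$, and draw each $\alpha_c$ uniformly from $\{1/M,2/M,\dots,1\}$. Properties (P1) and (P2) hold for every choice of $\alpha$. The integers $m_c=\lceil Mu_c\rceil$, $c<k$, are independent and uniform in $[M]$, and (6) holds whenever their sum is less than $M$. This happens with probability

$$\frac{\binom{M-1}{k-1}}{M^{k-1}}=\frac1{(k-1)!}\prod_{i=1}^{k-1}\Big(1-\frac iM\Big)\ge\frac1{(k-1)!}\Big(1-\frac{k(k-1)}{2M}\Big)\ge\gamma_k .$$

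The last step uses (3), $H_{k-1}\ge 1$ and $k(k-1)/(2M)\le 1/(k+1)$.

**Remark 2.** It is noted in [2] that if $\mathcal P\neq\emptyset$, then a coloring satisfying at least $\gamma_k|\mathcal I|$ intervals can be found in polynomial time. Remark 1 gives such a coloring deterministically, even when $k$ is part of the input. If $\gamma_k|\mathcal I|>1$, then $|\mathcal I|>(k-1)!$. The number $M^{k-1}=2^{O(k\log k)}$ of choices for $\alpha$ is then polynomial in $|\mathcal I|$, and we try them all. Otherwise one satisfied interval is enough, so we fix any interval and choose $\alpha$ to make all its $m_c$ equal to $1$.

## References

1. Althaus, E., Canzar, S., Emmett, M.R., Karrenbauer, A., Marshall, A.G., Meyer-Baese, A., Zhang, H.: Computing H/D-exchange speeds of single residues from data of peptic fragments. In: 23rd ACM Symposium on Applied Computing, pp. 1273–1277 (2008)
2. Althaus, E., Canzar, S., Elbassioni, K., Karrenbauer, A., Mestre, J.: Approximating the interval constrained coloring problem. In: SWAT 2008. LNCS, vol. 5124, pp. 210–221. Springer (2008)
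3. Althaus, E., Canzar, S., Elbassioni, K., Karrenbauer, A., Mestre, J.: Approximation algorithms for the interval constrained coloring problem. *Algorithmica* 61, 342–361 (2011)
4. Angel, O., Holroyd, A.E., Martin, J.B., Propp, J.: Discrete low-discrepancy sequences. arXiv:0910.1077 (2009)
5. Berthé, V., Carton, O., Chevallier, N., Steiner, W., Yassawi, R.: A dynamical view of Tijdeman's solution of the chairman assignment problem. *Combinatorics and Number Theory* 13(4), 377–412 (2024)
6. Byrka, J., Karrenbauer, A., Sanità, L.: The interval constrained 3-coloring problem. In: LATIN 2010. arXiv:0907.3563
7. Canzar, S., Elbassioni, K., Elmasry, A., Raman, R.: On the approximability of the maximum interval constrained coloring problem. *Discrete Optimization* 27, 57–72 (2018)
8. Gandhi, R., Khuller, S., Parthasarathy, S., Srinivasan, A.: Dependent rounding and its applications to approximation algorithms. *J. ACM* 53(3), 324–360 (2006)
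9. Horn, W.A.: Some simple scheduling algorithms. *Naval Research Logistics Quarterly* 21, 177–185 (1974)
10. Liu, S., Reis, V.: Weighted chairman assignment and flow-time scheduling. In: ITCS 2026. LIPIcs, vol. 362, article 98. arXiv:2511.18546
11. Tijdeman, R.: The chairman assignment problem. *Discrete Mathematics* 32, 323–330 (1980)
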